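# Local Compressors Attain the Uncompressed $\mathcal O(1/T)$ Rate in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study distributed nonconvex optimization when agents can exchange only the outputs of a locally-bounded compressor, such as a 1-bit compressor or a saturating quantizer. The best known rates after $T$ rounds are $\mathcal O(T^{-1/2})$ and, with one uncompressed round, $\mathcal O(T^{-2/3})$. We give an algorithm with rate $\mathcal O(\sqrt\chi/(\delta T))$, where $\chi$ is the condition number of the network and $\delta$ is the accuracy parameter of the compressor. The bound has no logarithm and no further factor depending on the dimension or the number of agents. The algorithm needs no uncompressed message, no horizon, and no lower bound on the optimal value. It also works for random compressors that are accurate only on one sphere of an arbitrary norm, and it converges linearly under the Polyak–Łojasiewicz (P–L) condition without retuning. Finally, we show that the previous algorithm cannot beat $T^{-2/3}$ with any preset scaling that avoids saturation.

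**Index Terms—** Communication compression, distributed nonconvex optimization, 1-bit, saturation, adaptive scaling.

## I. Introduction

In many learning and control tasks, $n$ agents connected by a network jointly solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ has access to the smooth, possibly nonconvex function $f_i$. With exact communication, the squared gradient norm can be reduced at the rate $\sqrt\chi/T$ up to logarithms, and this is optimal for the usual classes of first-order methods [9]–[11].

When bandwidth is limited, each message passes through a compressor. For *global* compressors, whose error is controlled on all of $\mathbb R^d$, compressing differences [2] preserves the order $1/T$ [3]–[5]. Accelerated gossip is also available for contractive global compressors [6].

A compressor with finitely many outputs can be accurate only on a bounded set. For such *local* compressors, linear convergence was proved under strong convexity [7] and the P–L condition [4], [8], using a geometrically shrinking scaling factor. Wang, Liwang, Hong, Johansson, and Yi [1] treated general nonconvex costs, and theirs is the work closest to ours. Their Theorems 1 and 2 are, to our knowledge, the best available for this class; see Table I. Both require the horizon $T$ in advance, and their explicit parameters use a lower bound on $\inf f$.

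**Table I.** Guarantees for locally-bounded compressors in the $p$-norm. Here $\tilde d=\max\{1,d^{1/2-1/p}\}$. The rates of [1] hide the dependence on $\chi$ and $\delta$.

| Ref. | Condition | Uncompressed round | Convergence rate |
|---|---|---|---|
| [7] | Strongly convex | No | Linear |
| [1], [4], [8] | P–L | No | Linear |
| [1, Thm. 1] | Nonconvex | No | $\mathcal O(n^{1/4}\tilde d\,T^{-1/2})$ |
| [1, Thm. 2] | Nonconvex | Yes | $\mathcal O(n^{1/3}\tilde d^{2/3}T^{-2/3})$ |
| Theorem 1 | Nonconvex | No | $\mathcal O(\sqrt\chi\,\delta^{-1}T^{-1})$ |
| Theorem 3 | P–L, constant unknown | No | Linear |

The difficulty lies in the scaling factor. A nonconvex trajectory may cross a long plateau and then accelerate. A small factor then saturates the compressor, while a large one leaves an error floor. Zooming in and out is the classical remedy [12], [13], but finite-valued feedback cannot in general achieve a finite gain against arbitrary disturbances [14]. Attaching an exact norm to each message would avoid the issue, but that is uncompressed communication.

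This leaves three questions: (i) whether local compressors allow the rate $1/T$, (ii) whether the factors in $n$ and $d$ are necessary, and (iii) whether a sharper analysis of the algorithm in [1] would suffice.

### A. Main Contributions

(i) We prove the rate $\mathcal O(\sqrt\chi/(\delta T))$ for every locally-bounded compressor, for all $T$ simultaneously and with every communication round counted (Theorem 1). For 1-bit compressors and saturating quantizers the rate is $\mathcal O(\sqrt\chi/T)$, the order of exact communication. Theorem 2 makes the effect of the initial scale exponentially small, and Theorem 3 covers the P–L case.

(ii) These results hold for *sphere-bounded* compressors (Definition 2), which include both classes of [1] and compressors belonging to neither. The norm in which the compressor is accurate does not affect the bounds (Lemma 1).

(iii) Our main tool is a scaling rule in which scales spread through the network twice as fast as data. A weighted $\chi^2$-type potential shows that saturation is harmless even though it may occur (Lemma 4).

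(iv) We prove that the exponent $2/3$ is optimal for the algorithm of [1] among preset parameters that avoid saturation (Theorem 4).

The results concern complexity. Our absolute constants are very large, and we make no claim about practical performance.

### B. Organization and Notations

Section II states the model, Section III the algorithm, and Section IV the analysis. Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $|\cdot|_1$ the $1$-norm. Dropping the agent index stacks a variable over the agents, and $n\times n$ matrices act on that index. We write $\bar z=\frac1n\sum_i z_i$ and $\|z\|_E^2=\sum_i\|z_i-\bar z\|^2$. Inequalities and products of vectors in $\mathbb R^n$ are entrywise.

## II. Problem Formulation

Time is divided into rounds. In each round every agent applies the compressor once, and the output is seen by that agent and its neighbors. Nothing else is communicated. This is the model of [1].

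### A. Locally- and Sphere-Bounded Compressors

**Definition 1** (locally-bounded [1]). For some $p\in[1,\infty]$, $r,C>0$, and $\delta\in(0,1]$,
$$\|\mathcal C(x)/r-x\|_p\le(1-\delta)C\quad\text{whenever }\|x\|_p\le C.$$

**Definition 2** (sphere-bounded). For some norm $\|\cdot\|_X$ on $\mathbb R^d$, $r,C>0$, and $\delta\in(0,1]$,
$$\mathbb E\|\mathcal C(x)/r-x\|_X^2\le(1-\delta)C^2\quad\text{whenever }\|x\|_X=C.\tag{2}$$
The expectation is conditional on all earlier rounds. Independence across agents is not required.

**Remark 1.** Definition 1 implies Definition 2 with the same $\delta$. The globally-bounded class of [1] is defined by $\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2+C_0$ for all $x$. It satisfies (2) with parameter $\delta/2$ on any sphere with $C^2\ge2C_0/\delta$. A 1-bit compressor whose output is replaced by zero with a fixed probability in $(0,1)$ is sphere-bounded, but belongs to neither class.

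**Remark 2.** If Definition 1 holds with $p=\infty$, the signs of an input in $\{-C,C\}^d$ can be read from the output. The compressor can therefore simulate the 1-bit compressor $\frac C2\operatorname{sign}(x)$, which has $\delta=1/2$. For these compressors, including the saturating quantizers of [1], one may take $\delta=1/2$ below.

### B. Communication Network and Cost Functions

**Assumption 1.** The graph is undirected and connected, and $n\ge2$. Its weighted Laplacian $L$ has largest eigenvalue $\rho(L)$ and smallest positive eigenvalue $\rho_2(L)$. We set $\chi=\rho(L)/\rho_2(L)$.

**Assumption 2.** Every $\nabla f_i$ is $\ell$-Lipschitz, with $\ell>0$.

**Assumption 3.** $f^*=\inf f>-\infty$.

The next assumption is used only in Theorem 3.

**Assumption 4** (P–L). For some $\nu\in(0,\ell]$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.

The agents know $\ell$, $\rho(L)$, $\rho_2(L)$, and the norm and parameters of the compressor. Put
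$$M=\frac{L}{4\rho(L)},\qquad W=I-M.$$
The positive eigenvalues of $M$ lie in $[\frac1{4\chi},\frac14]$. Since $L_{ii}\le\rho(L)$, the matrix $W$ is nonnegative and doubly stochastic, with
$$W_{ii}\ge\tfrac34,\qquad |M_{ij}|\le W_{ij}.\tag{3}$$

## III. Self-Scaling Compression Algorithm

### A. Algorithm Design

The algorithm of [1], which builds on [4], is
$$\begin{aligned}
\hat x_{i,k}&=\hat x_{i,k-1}+\omega s_k\,\mathcal C\big((x_{i,k}-\hat x_{i,k-1})/s_k\big),\\
x_{i,k+1}&=x_{i,k}-\alpha\big(\beta(L\hat x_k)_i+\gamma v_{i,k}+\nabla f_i(x_{i,k})\big),\\
v_{i,k+1}&=v_{i,k}+\alpha\gamma(L\hat x_k)_i,
\end{aligned}\tag{4}$$
with a preset sequence $\{s_k\}$. We keep the idea of sending scaled differences, but each agent chooses its own scale and announces it through the compressor. Both data and scales use the following primitive.

**Lemma 1.** Under Definition 2, for each $\epsilon\in(0,1)$ there is a procedure $\mathsf{Link}$ that uses a fixed number $N_0\le c_\epsilon/\delta$ of rounds, where $c_\epsilon$ depends only on $\epsilon$. If an agent holds $u\in\mathbb R^{2d}$ with $\|u\|\le1$, then it and its neighbors obtain the same vector $\mathsf{Link}(u)$. Conditionally on the past,
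$$\|\mathsf{Link}(u)\|\le1,\qquad \mathbb E\|\mathsf{Link}(u)-u\|\le\epsilon.\tag{5}$$
Under Definition 1, one can take $c_\epsilon=\mathcal O(\log(2/\epsilon))$.

*Proof.* See Appendix A. ∎

Spending $\mathcal O(1/\delta)$ rounds on one vector follows Huang et al. [16], who did so for contractive compressors. Our treatment of general norms extends the use of Kashin representations in quantization [17], [18].

We fix the parameters
$$\alpha=\frac1{8\ell},\quad \mu=\frac1{4\sqrt\chi},\quad K=\lceil40\sqrt\chi\rceil,\quad c=2^{-9},\quad R=2^8,\quad G=2^{33},\quad \epsilon=\frac{c^2}{G^2}.$$
In particular, $\epsilon$ is an absolute constant, unrelated to the target accuracy.

The outer loop is gradient tracking [19] with several accelerated gossip steps per gradient, as in [10]. Momentum was combined with compressed gossip in [6], [20]. At epoch $k$, agent $i$ holds an iterate $x_{i,k}$ and a tracker $v_{i,k}$. The epoch has $K$ steps, which act on a variable $w_{i,t}\in\mathbb R^{2d}$ with momentum $m_{i,t}$. We suppress $k$ in the step variables.

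At step $t$, the agent forms the residual $u_{i,t}$ and the *demand* $a_{i,t}$:
$$\begin{aligned}
u_{i,t}&=w_{i,t}+m_{i,t}-\hat w_{i,t-1},\qquad o_{i,t}=w_{i,t}-(x_{i,k},0),\\
a_{i,t}&=\|u_{i,t}\|^2+\|m_{i,t}\|^2+\|y_{i,t-1}\|^2+2^{t+1-K}\|o_{i,t}\|^2.
\end{aligned}\tag{6}$$
The last term anticipates the gradient step at the end of the epoch.

Each agent also has a squared scale $\sigma_i>0$, known to its neighbors. Fix a unit vector $\mathsf e\in\mathbb R^{2d}$. A *scale update* with demand $a$ is
$$h_i=a_i+c(W\sigma)_i,\qquad 
\sigma_i^+=\Big(c+G\Big\|\mathsf{Link}\Big(\min\Big\{1,\frac{h_i}{G\sigma_i}\Big\}\mathsf e\Big)\Big\|\Big)\sigma_i.\tag{7}$$
The neighbors compute $\sigma_i^+$ without knowing $h_i$. The data transmission and gossip step are
$$\hat u_{i,t}=R\sqrt{\sigma_{i,t}}\;\mathsf{Link}\Big(\frac{u_{i,t}}{\max\{R\sqrt{\sigma_{i,t}},\|u_{i,t}\|\}}\Big),\tag{8}$$
$$\begin{aligned}
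\hat w_{i,t}&=\hat w_{i,t-1}+\hat u_{i,t},& y_{i,t}&=y_{i,t-1}+(M\hat u_t)_i,\\
m_{i,t+1}&=(1-\mu)m_{i,t}-y_{i,t},& w_{i,t+1}&=w_{i,t}+m_{i,t+1}.
\end{aligned}\tag{9}$$
Writing $w_{i,K}=(\tilde x_i,\tilde v_i)$, the epoch ends with
$$x_{i,k+1}=\tilde x_i-\tilde v_i,\qquad v_{i,k+1}=\tilde v_i+\alpha\big(\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k})\big).\tag{10}$$

**Algorithm 1** (Self-Scaling Compression Algorithm)

1. Input: any common $s_0>0$ and any points $x_{i,0}$.
2. Set $v_{i,0}=\alpha\nabla f_i(x_{i,0})$, $\hat w_{i,-1}=y_{i,-1}=0$, and $\sigma_{i,-1}=s_0^2$.
3. For $k=0,1,\dots$, all agents do the following in parallel.
   - Set $w_{i,0}=(x_{i,k},v_{i,k})$ and $m_{i,0}=0$.
   - For $t=0,\dots,K-1$: compute (6); apply (7) **twice** with demand $a_t$ to turn $\sigma_{t-1}$ into $\sigma_t$; then perform (8) and (9).
   - Perform (10). The last values of $\hat w,y,\sigma$ receive index $-1$ in the next epoch.

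An epoch takes one new gradient per agent and
$$N=3KN_0=\mathcal O(\sqrt\chi/\delta)$$
rounds. We call an epoch *idle* if the first equation of (10) is replaced by $x_{i,k+1}=\tilde x_i$. Idle epochs occur only in Theorem 2.

### B. Saturation Handling

Let $e_t=\hat u_t-u_t$ be the transmission error. By induction,
$$\hat w_t=w_t+m_t+e_t,\qquad y_t=M\hat w_t,\qquad \bar m_t=0,\qquad \bar w_t=\bar w_0,\qquad \bar v_k=\frac\alpha n\sum_i\nabla f_i(x_{i,k}).\tag{11}$$

The error consists of clipping and link noise. Let $\zeta_{i,t}$ be the squared distance from $\hat u_{i,t}$ to the projection of $u_{i,t}$ onto the ball of radius $R\sqrt{\sigma_{i,t}}$. The error in (5) is at most $2$, so conditionally on the history before (8),
$$\mathbb E\zeta_{i,t}\le2\epsilon R^2\sigma_{i,t},\qquad \mathbb E\zeta_{i,t}^2\le8\epsilon R^4\sigma_{i,t}^2\le\sigma_{i,t}^2/G.\tag{12}$$

For $u$, $a$, $\sigma$, and the potential $\Phi$ below, index $K$ means step $0$ of the next epoch.

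**Lemma 2.** Under Assumptions 1 and 2, in every epoch, idle or not,
$$a_{t+1}\le BW(a_t+\zeta_t),\qquad 0\le t<K,\qquad B=2^9.\tag{13}$$

*Proof.* See Appendix B. ∎

Thus a large demand must come from a nearby agent, and it travels one edge per step. Scales travel two edges per step, so an agent can zoom out before the demand arrives. The arbitrary disturbances considered in [14] lack this structure.

## IV. Convergence Analysis

Subsections A–C control the gossip, the scales, and their interaction. Subsection D gives the main results, and Subsection E treats preset scaling. Definition 2 and Assumptions 1–3 are in force in Subsections A–D. By (5), each variable in (6)–(10) has a deterministic bound at each step, so all expectations below are finite.

### A. Lyapunov Functions

Let $\theta=c/G$. For $b\ge0$ and $\sigma>0$ in $\mathbb R^n$, define
$$\Psi(b,\sigma)=\sum_{j=0}^\infty\theta^j\sum_{i=1}^n\frac{(W^jb)_i^2}{\sigma_i}.$$
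This compares each scale with the values of $b$ at all distances. We use the following quantities:
$$\begin{aligned}
&\text{(Consensus error)}& D_k&=\|x_k\|_E^2+\|v_k\|_E^2,\\
&\text{(Scale potential)}& \Phi_t&=\Psi(a_t,\sigma_t)+\Psi(\sigma_t,\sigma_t)/G,\\
&\text{(Optimality gap)}& F_k&=2n\alpha\,(f(\bar x_k)-f^*),\\
&\text{(Mean step)}& Y_k&=n\|\bar v_k\|^2,\\
&\text{(Compression error)}& \mathcal E_k&=\textstyle\sum_{t=0}^{K-1}\|e_t\|^2.
\end{aligned}$$
With $\Phi_0$ taken in epoch $k$, put $Z_k=D_k+\Phi_0/1280$. The Lyapunov function is $\mathcal L_k=F_k+Z_k$.

**Lemma 3.** In every epoch, idle or not,
$$D_{k+1}\le\tfrac18D_k+\tfrac1{32}Y_k+13\,\mathcal E_k,\tag{14}$$
$$\sum_{t=1}^K|a_t|_1\le160\,(D_k+Y_k+2\mathcal E_k).\tag{15}$$

*Proof.* See Appendix C. ∎

### B. Local Region Guarantee

The next lemma takes the place of the induction used in [1] to exclude saturation. It bounds the accumulated error by a small multiple of the accumulated demand, up to an initial term.

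**Lemma 4.** In every epoch, idle or not, and for $0\le t<K$,
$$\mathbb E\|e_t\|^2\le\frac{\mathbb E\Phi_t}{2R^2},\qquad \mathbb E\Phi_{t+1}\le\frac12\mathbb E\Phi_t+2\,\mathbb E|a_{t+1}|_1.\tag{16}$$

*Proof.* **(i) Properties of $\Psi$.** The function $\Psi$ is nondecreasing and quadratic in $b$, and nonincreasing in $\sigma$. Moreover,
$$\Psi(b+b',\sigma)\le2\Psi(b,\sigma)+2\Psi(b',\sigma),\quad \Psi(Wb,\sigma)\le\theta^{-1}\Psi(b,\sigma),\quad \Psi(\sigma,\sigma)\ge|\sigma|_1.\tag{17}$$
For fixed $\sigma$ and random $b\ge0$, Minkowski's inequality gives
$$\mathbb Eb_i^2\le\gamma\sigma_i^2\ \text{ for all }i\quad\Longrightarrow\quad\mathbb E\Psi(b,\sigma)\le\gamma\Psi(\sigma,\sigma).\tag{18}$$
The Cauchy–Schwarz inequality gives $(Wb)_i^2\le(W\sigma)_i\sum_jW_{ij}b_j^2/\sigma_j$. Dividing and summing over $i$,
$$\sum_i\frac{(Wb)_i^2}{(W\sigma)_i}\le\sum_i\frac{b_i^2}{\sigma_i}.\tag{19}$$

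**(ii) One scale update.** Condition on the history before (7), and write $A=\Psi(a,\sigma)$ and $S=\Psi(\sigma,\sigma)$. By (5), there are $\xi_i\in[0,1]$ with $\mathbb E\xi_i\le\epsilon$ such that
$$\big|\sigma_i^+-c\sigma_i-\min\{G\sigma_i,h_i\}\big|=G\xi_i\sigma_i.\tag{20}$$
We always have $\sigma_i^+\ge c\sigma_i$. We also have $\sigma_i^+\ge\min\{G\sigma_i,h_i\}$ unless $\xi_i>c/G$, which has probability at most $G\epsilon/c$. Hence
$$\mathbb E\frac1{\sigma_i^+}\le\frac1{h_i}+\frac1{G\sigma_i}+\frac{G\epsilon}{c^2\sigma_i}=\frac1{h_i}+\frac2{G\sigma_i}.$$
For every fixed $b\ge0$, this gives $\mathbb E\Psi(b,\sigma^+)\le\Psi(b,h)+\frac2G\Psi(b,\sigma)$. By $h\ge cW\sigma$ and (19), the terms $j\ge1$ of $\Psi(b,h)$ total at most $(\theta/c)\Psi(b,\sigma)$. Therefore
$$\mathbb E\Psi(b,\sigma^+)\le\frac3G\Psi(b,\sigma)+\sum_i\frac{b_i^2}{h_i}.\tag{21}$$
Taking $b=a\le h$ yields
$$\mathbb E\Psi(a,\sigma^+)\le\frac3GA+|a|_1.\tag{22}$$

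Next take $b=h+c\sigma$. By (3), $b\le a+3cW\sigma\le3h$. Thus (17) gives
$$\Psi(b,\sigma)\le2A+18cGS,\qquad \sum_ib_i^2/h_i\le3|b|_1\le3|a|_1+6cS,$$
and (21) gives $\mathbb E\Psi(b,\sigma^+)\le\frac6GA+60cS+3|a|_1$.

By (20), $\sigma^+\le b+G\xi\sigma$. From $\sigma^+\ge c\sigma$ and (18), we get $\mathbb E\Psi(G\xi\sigma,\sigma^+)\le c^{-1}G^2\epsilon S=cS$. Since $122c\le1/4$, it follows that
$$\mathbb E\Psi(\sigma^+,\sigma^+)\le\frac14S+\frac{12}GA+6|a|_1.\tag{23}$$

**(iii) Two scale updates.** Let $\sigma^{++}$ result from two updates with the same $a$. Iterating (22) and (23),
$$\mathbb E\Psi(a,\sigma^{++})\le\frac9{G^2}A+\Big(1+\frac3G\Big)|a|_1,\qquad \mathbb E\Psi(\sigma^{++},\sigma^{++})\le\frac S{16}+\frac4GA+8|a|_1.$$
Consequently,
$$\mathbb E\Big[\Psi(a,\sigma^{++})+\frac{\Psi(\sigma^{++},\sigma^{++})}G\Big]\le\frac{13}{G^2}A+\frac S{16G}+2|a|_1.\tag{24}$$

**(iv) The data step.** By (12), (13), (17), and (18),
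$$\mathbb E\Psi(a_{t+1},\sigma_t)\le\frac{2B^2}\theta\,\mathbb E\big[\Psi(a_t,\sigma_t)+\Psi(\zeta_t,\sigma_t)\big]\le\frac{2B^2G}c\,\mathbb E\Phi_t.$$
Apply (24) with $a=a_{t+1}$ and $\sigma=\sigma_t$. The coefficient of $\mathbb E\Phi_t$ is at most
$$\frac{26B^2}{cG}+\frac1{16}=\frac{30}{64},$$
which proves the second inequality of (16).

For the first, use $(x-s)_+\le x^2/(4s)$ for $s>0$ to obtain
$$\|e_{i,t}\|^2\le2\big(\|u_{i,t}\|-R\sqrt{\sigma_{i,t}}\big)_+^2+2\zeta_{i,t}\le\frac{a_{i,t}^2}{8R^2\sigma_{i,t}}+2\zeta_{i,t}.$$
Sum over $i$, and use (12), (17), and $4\epsilon R^2\le1/(2GR^2)$. ∎

**Remark 3.** A data step can multiply $\Psi(a,\sigma)$ by a factor of order $G$, whereas each scale update divides it by such a factor, up to an additive term. This is why the algorithm makes two updates per step.

### C. Contraction Guarantee

**Lemma 5.** In every epoch,
$$\mathbb EZ_{k+1}\le\mathbb E\big[\tfrac34Z_k+\tfrac12Y_k\big].\tag{25}$$
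If the epoch is not idle, then also
$$\mathbb E\mathcal L_{k+1}\le\mathbb E\big[\mathcal L_k-n\alpha^2\|\nabla f(\bar x_k)\|^2-\tfrac18Z_k\big].\tag{26}$$

*Proof.* Let $\Sigma=\sum_{t=0}^{K-1}\mathbb E\Phi_t$. Summing (16) and using (15) gives $\mathbb E\mathcal E_k\le\Sigma/(2R^2)$ and
$$\mathbb E\Phi_K\le\mathbb E\Phi_0-\tfrac12\Sigma+320\,\mathbb E[D_k+Y_k+2\mathcal E_k].$$
Divide by $1280$ and add (14):
$$\mathbb EZ_{k+1}\le\mathbb E\Big[\frac38D_k+\frac9{32}Y_k+\frac{\Phi_0}{1280}\Big]+\Big(\frac7{R^2}-\frac1{2560}\Big)\Sigma.$$
Since $7/R^2\le1/5120$ and $\Sigma\ge\mathbb E\Phi_0$, this proves (25).

In a non-idle epoch, $\bar x_{k+1}=\bar x_k-\alpha\bar g$, where $\bar g=\bar v_k/\alpha$. Smoothness gives
$$f(\bar x_{k+1})\le f(\bar x_k)-\frac\alpha2\|\nabla f(\bar x_k)\|^2-\frac\alpha2(1-\alpha\ell)\|\bar g\|^2+\frac\alpha2\|\bar g-\nabla f(\bar x_k)\|^2.$$
By (11), $\|\bar g-\nabla f(\bar x_k)\|^2\le\ell^2D_k/n$. Hence
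$$F_{k+1}\le F_k-n\alpha^2\|\nabla f(\bar x_k)\|^2-\tfrac78Y_k+\tfrac1{64}D_k.$$
Adding (25) proves (26). ∎

### D. Locally- and Sphere-Bounded Cases

We use the performance measure of [1], with the consensus term weighted by $\ell^2$ to make the units agree:
$$\mathcal M_k=\|\nabla f(\bar x_k)\|^2+\frac{\ell^2}n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2.$$
The initial data enter through
$$\Delta=f(\bar x_0)-f^*,\qquad \phi_i=\|x_{i,0}\|^2+\frac{\|\nabla f_i(x_{i,0})\|^2}{\ell^2},\qquad \Lambda=s_0^2+\frac1{ns_0^2}\sum_{i=1}^n\phi_i^2.$$
The algorithm does not need these quantities. If $s_0^2\ge\max_i\phi_i$, then $\Lambda\le2s_0^2$.

**Theorem 1.** Under Definition 2 and Assumptions 1–3, Algorithm 1 with any $s_0>0$ satisfies
$$\sum_{k=0}^\infty\mathbb E\mathcal M_k\le16\ell\Delta+64\ell^2\Lambda,\qquad \sup_k\mathbb E[f(\bar x_k)-f^*]\le\Delta+4\ell\Lambda.\tag{27}$$
After $j$ rounds the agents hold the iterate $x_{\lfloor j/N\rfloor}$. For every number of rounds $T\ge1$,
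$$\frac1T\sum_{j=0}^{T-1}\mathbb E\mathcal M_{\lfloor j/N\rfloor}\le c_0\,\frac{\sqrt\chi}{\delta}\cdot\frac{\ell\Delta+\ell^2\Lambda}{T},\tag{28}$$
where $c_0$ is an absolute constant. Moreover, $\mathcal M_k\to0$ almost surely. For a deterministic compressor, such as one in Definition 1, the bounds hold without expectations.

*Proof.* See Appendix D. ∎

**Remark 4.** Compared with [1, Thms. 1 and 2], the exponent improves from $1/2$ and $2/3$ to $1$, and the factors in $n$ and $\tilde d$ disappear. The uncompressed round, the known horizon, the known lower bound on $f^*$, and the condition on $s_0$ are all removed. The price is a multi-round algorithm and a large $c_0$.

**Remark 5.** No algorithm satisfies (28) for all $T$ and all sphere-bounded compressors with a factor of smaller order than $\sqrt\chi/\delta$. This follows from the standard path and erasure arguments, cf. [6], [9], [16].

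Take an unweighted path with $n=3h$ agents, so that $\chi\le n^2$. Let $d=1$, $x_{i,0}=0$, and $s_0=1$. Let the compressor return its input with probability $\delta$ and zero otherwise, independently at each use. For a uniform random sign $\vartheta$, put $f_i=\frac12(x-\vartheta)^2$ for $i\le h$ and $f_i=\frac12x^2$ otherwise. Then $\ell=1$, $\Delta+\Lambda\le2$, and the measure equals $\frac1n\sum_i(x_i-\vartheta/3)^2$.

Information about $\vartheta$ advances one edge per round with probability $\delta$. After $j\le h/(2\delta)$ rounds, Markov's inequality shows that with probability at least $1/2$ it has not reached the last $h$ agents. The expected measure is then at least $1/54$. Its sum over these rounds is at least $\sqrt\chi/(324\delta)$.

The term in $\Lambda$ can be suppressed by starting with idle epochs.

**Theorem 2.** In the setting of Theorem 1, let the first $k_0$ epochs be idle. Then
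$$\sum_{k=k_0}^\infty\mathbb E\mathcal M_k\le32\ell\Delta+64\,(7/8)^{k_0}\ell^2\Lambda.\tag{29}$$
Consequently, for any $\varepsilon>0$, a uniformly chosen iterate after the idle phase satisfies $\mathbb E\mathcal M_k\le\varepsilon^2$ within
$$\mathcal O\Big(\frac{\sqrt\chi}\delta\Big(\frac{\ell\Delta}{\varepsilon^2}+\log\Big(2+\frac{\ell^2\Lambda}{\varepsilon^2}\Big)\Big)\Big)$$
rounds, for a suitable $k_0$.

*Proof.* See Appendix D. ∎

**Remark 6.** For 1-bit compressors and saturating quantizers, the leading term is $\sqrt\chi\,\ell\Delta/\varepsilon^2$ by Remark 2. This is the order of the lower bounds proved in [9]–[11] for linear-span or zero-respecting methods with exact communication.

**Theorem 3.** In the setting of Theorem 1, suppose that Assumption 4 also holds. Then, with the same parameters,
$$\mathbb E\Big[f(\bar x_k)-f^*+\frac{4\ell}n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2\Big]\le\Big(1-\frac\nu{8\ell}\Big)^k(\Delta+4\ell\Lambda).$$

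*Proof.* See Appendix D. ∎

**Remark 7.** In [1, Thm. 3], the scaling sequence is chosen using $\nu$. Algorithm 1 does not need to know whether the P–L condition holds.

### E. Limit of Preset Scaling

The analysis of (4) in [1] keeps every compressor input in the local region, outside which Definition 1 gives no information. We show that this forces the rate $T^{-2/3}$.

Let $n=2$, $d=1$, and $x_{i,0}=v_{i,0}=\hat x_{i,-1}=0$, so that the initial surrogate is exact. Use the three-level quantizer
$$\mathcal C(x)=\tfrac12\operatorname{sign}(x)\,\mathbf 1\{|x|>\tfrac12\},$$
which satisfies Definition 1 with $C=r=1$ and $\delta=1/2$. Let $\mathcal P$ be the set of problems with $1$-Lipschitz derivatives, $f(0)-f^*\le2$, and $|f_i'(0)|\le1$.

**Theorem 4.** Fix $T\ge2$, $\alpha,\omega\in(0,1]$, $\beta,\gamma>0$, and $s_0,\dots,s_{T-1}>0$. Suppose that, for every problem in $\mathcal P$, the compressor inputs in (4) lie in $[-1,1]$ for all $k<T$. Then, for some problem in $\mathcal P$, the iterates of (4) satisfy
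$$\frac1T\sum_{k=0}^{T-1}\mathcal M_k\ge\frac1{16}T^{-2/3}.$$

*Proof.* See Appendix E. ∎

## V. Conclusions

Locally-bounded compressors allow the rate $\mathcal O(1/T)$ in distributed nonconvex optimization, with no uncompressed communication and no dimension factor. Accuracy in mean square on one sphere is enough. The improvement comes from scales that adapt and spread ahead of the data. It remains open whether a single-loop method with moderate constants can achieve the same bound.

## Appendix

### A. Proof of Lemma 1

For $\|x\|_X=1$, let $\mathcal Q(x)=\mathcal C(Cx)/(rC)$. The sender and receivers replace this output by $0$ whenever its $X$-norm exceeds $2$, which only reduces the error. Thus
$$\mathbb E\|\mathcal Q(x)-x\|_X^2\le1-\delta,\qquad \|\mathcal Q(x)-x\|_X\le3.$$

**(i) Sending a unit vector $b$.** The sum of the outputs will pursue a target that moves along the ray through $b$. Start from $z_0=0$ and $\tau_0=1$. In round $j$, set
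$$\varrho_j=\|\tau_jb-z_j\|_X,\qquad x_j=\frac{\tau_jb-z_j}{\varrho_j},\qquad q_j=\mathcal Q(x_j),\qquad z_{j+1}=z_j+q_j,$$
$$g_j=1-\|q_j-x_j\|_X\in[-2,1],\qquad \omega_j=\tfrac12(\delta+g_j^2)\in[\tfrac\delta2,\tfrac52].$$
Let $\tau_{j+1}$ be the least $\tau\ge\tau_j+\omega_j$ with $\|\tau b-z_{j+1}\|_X\ge1$. Then $\varrho_j\ge1$ for all $j$. The receivers need to know only $z_j$.

Write $\mathbb E_j$ for expectation given the history before round $j$. Expanding $\mathbb E_j(1-g_j)^2\le1-\delta$ gives $\mathbb E_j[\omega_j-g_j]\le0$. Also, $(\omega_j-g_j)^2\le2\omega_j^2+2g_j^2\le9\omega_j$.

Since $\tau_jb-z_{j+1}=(\varrho_j-1)x_j+(x_j-q_j)$, we have
$$\|(\tau_j+\omega_j)b-z_{j+1}\|_X\le\varrho_j-g_j+\omega_j.$$
If $\tau_{j+1}>\tau_j+\omega_j$, then $\varrho_{j+1}=1$ by continuity. In either case, $(\varrho_{j+1}-1)^2\le(\varrho_j-1+\omega_j-g_j)^2$. Therefore
$$\mathbb E_j(\varrho_{j+1}-1)^2\le(\varrho_j-1)^2+9\,\mathbb E_j\omega_j.\tag{30}$$

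Run $J$ rounds, where $H:=J\delta/2\ge5/2$, and put $H_j=H+\sum_{l<j}\omega_l$. Then $H_j$ is known before round $j$, and $H_j\le H_{j+1}\le2H_j$. Dividing (30) by $H_j^2$ and summing,
$$\mathbb E\frac{(\varrho_J-1)^2}{H_J^2}\le9\,\mathbb E\sum_{j<J}\frac{\omega_j}{H_j^2}\le18\,\mathbb E\sum_{j<J}\Big(\frac1{H_j}-\frac1{H_{j+1}}\Big)\le\frac{18}H.$$
Since $\tau_J\ge\sum_{j<J}\omega_j\ge H$, we have $H_J\le2\tau_J$. Hence
$$\mathbb E\Big\|\frac{z_J}{\tau_J}-b\Big\|_X=\mathbb E\frac{\varrho_J}{\tau_J}\le\frac1H+2\sqrt{\frac{18}H}\le\frac{10}{\sqrt H}.$$
The receivers output $z_J/\|z_J\|_X$, or $0$ if $z_J=0$. Normalizing a vector at most doubles its distance to a unit vector, so the expected error is at most $20/\sqrt H$.

**(ii) Sending $b$ with $\|b\|_X\le1$.** Write $b=\|b\|_Xb_0$ with $\|b_0\|_X=1$. Choose $J'=\lceil\sqrt H\rceil$ signs whose average is within $1/J'$ of $\|b\|_X$. Send the corresponding vectors $\pm b_0$ by (i), and average the results. The estimate $\hat b$ satisfies $\mathbb E\|\hat b-b\|_X\le21/\sqrt H$.

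**(iii) Changing the norm.** We use Milman's quotient of subspace theorem [15] in the following form.

*There is an absolute constant $K_0\ge1$ such that, for every norm $\|\cdot\|_X$ on $\mathbb R^d$, there are a subspace $\mathcal S$, an integer $d'\ge d/2$, and a linear map $P:\mathcal S\to\mathbb R^{d'}$ with*
$$\{z:\|z\|\le1\}\subseteq P\{b\in\mathcal S:\|b\|_X\le1\}\subseteq\{z:\|z\|\le K_0\}.$$

The agents fix $(\mathcal S,P)$ in advance. It depends only on the norm, and for the Euclidean norm $P$ can be the identity.

Pad $u\in\mathbb R^{2d}$ with zeros and split it into four blocks in $\mathbb R^{d'}$. For each block $z$, the sender chooses $b\in\mathcal S$ with $Pb=z$ and $\|b\|_X\le1$, and sends it by (ii). The receivers take a point $b'\in\mathcal S$ nearest to $\hat b$ in the $X$-norm and compute $Pb'$. Both choices are made unique by minimizing the Euclidean norm. Then
$$\|Pb'-z\|\le K_0\|b'-b\|_X\le2K_0\|\hat b-b\|_X.$$
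Concatenate the blocks, remove the padding, and project onto the Euclidean unit ball. The expected error is at most $168K_0/\sqrt H$. Taking $J=\lceil2(168K_0/\epsilon)^2/\delta\rceil$ proves (5), with $N_0=4JJ'\le c_\epsilon/\delta$.

**(iv) The case of Definition 1.** Here $\mathcal Q$ is accurate on the whole unit ball. Replace (i) and (ii) by the usual zoom-in recursion
$$z_0=0,\qquad z_{j+1}=z_j+(1-\delta)^j\mathcal Q\big((b-z_j)/(1-\delta)^j\big),$$
using a single round if $\delta=1$. By induction, $\|b-z_j\|_p\le(1-\delta)^j$. Thus $N_0=4\lceil\delta^{-1}\ln(8K_0/\epsilon)\rceil$ rounds suffice. ∎

### B. Proof of Lemma 2

Let $\eta_i=(x_{i,k+1},v_{i,k+1})-w_{i,K}$ be the jump at the end of the epoch. Since $o_{i,K}=(\tilde x_i-x_{i,k},\tilde v_i)$, we have $\|x_{i,k+1}-x_{i,k}\|\le\sqrt2\|o_{i,K}\|$ in both kinds of epoch. With $\alpha\ell=1/8$, this gives
$$\|\eta_i\|\le\tfrac54\|o_{i,K}\|,\qquad \|v_{i,k+1}\|\le\tfrac54\|o_{i,K}\|.\tag{31}$$
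From (6), (9), and (11),
$$\begin{aligned}
u_{t+1}&=2m_{t+1}-m_t-e_t\qquad(t<K-1),\\
u_K&=m_K-m_{K-1}-e_{K-1}+\eta,\\
a_{i,K}&=\|u_{i,K}\|^2+\|y_{i,K-1}\|^2+2^{1-K}\|v_{i,k+1}\|^2.
\end{aligned}\tag{32}$$

Fix $i$ and $t$, and put $\Gamma=\sqrt{3(W(a_t+\zeta_t))_i}$. For every $j$, both $\|\hat u_{j,t}\|^2$ and $\|e_{j,t}\|^2$ are at most $2(a_{j,t}+\zeta_{j,t})$. By (3) and Jensen's inequality, each of
$$\|(M\hat u_t)_i\|,\quad \|e_{i,t}\|,\quad \|m_{i,t}\|,\quad \|y_{i,t-1}\|,\quad 2^{(t+1-K)/2}\|o_{i,t}\|$$
is at most $\Gamma$. Then (9) gives
$$\|y_{i,t}\|\le2\Gamma,\qquad \|m_{i,t+1}\|\le3\Gamma,\qquad 2^{(t+1-K)/2}\|o_{i,t+1}\|\le4\Gamma.$$

If $t<K-1$, then $\|u_{i,t+1}\|\le8\Gamma$ and $a_{i,t+1}\le(64+9+4+32)\Gamma^2$. If $t=K-1$, then (31) and (32) give $\|u_{i,K}\|\le10\Gamma$ and $a_{i,K}\le(100+4+25)\Gamma^2$. Since $3\cdot129\le B$, (13) follows. ∎

### C. Proof of Lemma 3

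Write $D,Y,\mathcal E$ for $D_k,Y_k,\mathcal E_k$, and let $U=D+2\mathcal E$.

**(i) Gossip energy.** Expand the variables in an orthonormal eigenbasis of $M$. Consider one scalar component with eigenvalue $\lambda>0$, and put $\kappa=\mu+\lambda\le1/2$. By (9) and (11),
$$m^+=(1-\kappa)m-\lambda w-\lambda e,\qquad w^+=w+m^+.$$
Define $Q(w,m)=\lambda w^2+\mu wm+(1-\kappa)m^2$. Since $\mu\le\sqrt\lambda/2$,
$$Q(w,m)\ge\tfrac34\lambda w^2+\tfrac14m^2.\tag{33}$$
If $e=0$, then
$$Q(w^+,m^+)=\lambda w^2+\big((1-\kappa)m-\lambda w\big)\big((1-\kappa)m+\kappa w\big)=(1-\kappa)Q(w,m).$$
A nonzero $e$ adds $-\lambda e(1,1)$ to $(w^+,m^+)$, and $Q(1,1)=1$. As $\sqrt Q$ is a norm, $\sqrt{Q^+}\le(1-\kappa/2)\sqrt Q+\lambda|e|$. By convexity of the square,
$$Q^+\le(1-\kappa/2)Q+2\lambda^2e^2/\kappa\le(1-\kappa/2)Q+2\lambda e^2.$$

Let $Q_t$ and $V_t$ be the sums of $Q$ and $Q/\lambda$ over all these components at step $t$. Then $V_0=D$, $V_t\ge\frac34\|w_t\|_E^2$, $V_t\ge4Q_t$, and
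$$V_{t+1}\le(1-\mu/2)V_t-\tfrac12Q_t+2\|e_t\|^2.$$
Summing and unrolling this inequality, with $\mu K/2\ge5$, we obtain
$$\|w_t\|_E^2\le\tfrac43U,\qquad \sum_{t=0}^KQ_t\le2U,\qquad \tilde D:=\|w_K\|_E^2\le\frac D{100}+3\mathcal E.\tag{34}$$

**(ii) Proof of (14).** In both kinds of epoch,
$$\|x_{k+1}\|_E^2\le2\tilde D,\qquad \|x_{k+1}-x_k\|^2\le Y+4\tilde D+2D.$$
By (10), $\|v_{k+1}\|_E^2\le2\tilde D+\frac1{32}\|x_{k+1}-x_k\|^2$. Hence
$$D_{k+1}\le\tfrac{33}8\tilde D+\tfrac1{16}D+\tfrac1{32}Y,$$
and (34) gives (14).

**(iii) Proof of (15).** From $y_t=M(w_t+m_t+e_t)$, $\lambda\le1/4$, and (33), we get $\|y_t\|^2\le Q_t+\|e_t\|^2$. Also, $\bar m_t=0$, $\bar o_t=(0,\bar v_k)$, and $\|o_t\|_E^2\le2\|w_t\|_E^2+2D$. By (33) and (34),
$$\sum_{t=0}^K\|m_t\|^2\le8U,\qquad \sum_{t=0}^{K-1}\|y_t\|^2\le3U,\qquad \|o_t\|^2\le Y+5U\quad(0\le t\le K).$$
By (31), (32), and the Cauchy–Schwarz inequality,
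$$\sum_{t=1}^K\|u_t\|^2\le6\Big(2\sum_{t=0}^K\|m_t\|^2+\mathcal E+\|o_K\|^2\Big)\le129U+6Y.$$
The weights $2^{t+1-K}$ for $t<K$ sum to at most $2$, and $\|v_{k+1}\|^2\le2\|o_K\|^2$. Therefore
$$\sum_{t=1}^K|a_t|_1\le(129U+6Y)+8U+3U+4(Y+5U)=160U+10Y,$$
which implies (15). ∎

### D. Proofs of Theorems 1–3

**Initial value.** In epoch $0$, we have $a_{i,0}\le\phi_i$ and $D_0\le\sum_i\phi_i\le n\Lambda/2$. Since $W$ does not increase the Euclidean norm and $\theta\le1/2$,
$$\Psi(a_0,\sigma_{-1})\le\frac2{s_0^2}\sum_i\phi_i^2,\qquad \Psi(\sigma_{-1},\sigma_{-1})\le2ns_0^2.$$
Then (24) gives $\mathbb E\Phi_0\le2n\Lambda$. Thus
$$\mathbb EZ_0\le n\Lambda,\qquad \mathbb E\mathcal L_0\le n(2\alpha\Delta+\Lambda).\tag{35}$$

**Theorem 1.** Since $\alpha^2\ell^2=1/64$, (26) implies
$$n\alpha^2\,\mathbb E\mathcal M_k\le\mathbb E\mathcal L_k-\mathbb E\mathcal L_{k+1}.\tag{36}$$
Summing and using (35) and $\mathcal L_k\ge F_k\ge0$ proves (27). Each iterate is held for $N=\mathcal O(\sqrt\chi/\delta)$ rounds, which gives (28). Finally, $\sum_k\mathcal M_k$ has finite expectation, so $\mathcal M_k\to0$ almost surely.

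**Theorem 2.** During the idle phase, $\bar x_k=\bar x_0$. Smoothness gives $\|\nabla f(\bar x_0)\|^2\le2\ell\Delta$, so by (11),
$$Y_k\le2n\alpha^2\|\nabla f(\bar x_0)\|^2+2\alpha^2\ell^2D_k\le\tfrac12n\alpha\Delta+\tfrac1{32}D_k.$$
Now (25) yields $\mathbb EZ_{k+1}\le\frac78\mathbb EZ_k+\frac14n\alpha\Delta$ for $k<k_0$. Hence
$$\mathbb E\mathcal L_{k_0}\le4n\alpha\Delta+(7/8)^{k_0}n\Lambda.$$
Summing (36) from $k_0$ proves (29). For the last claim, take the least $k_0$ with $64(7/8)^{k_0}\ell^2\Lambda\le\varepsilon^2$, and then run $1+\lceil32\ell\Delta/\varepsilon^2\rceil$ further epochs.

**Theorem 3.** Assumption 4 gives $n\alpha^2\|\nabla f(\bar x_k)\|^2\ge\alpha\nu F_k$, and $\alpha\nu\le1/8$. So (26) yields $\mathbb E\mathcal L_{k+1}\le(1-\alpha\nu)\mathbb E\mathcal L_k$. Iterate, apply (35), and divide by $2n\alpha$. ∎

### E. Proof of Theorem 4

If $f_1=f_2$, the two agents have identical states, and (4) reduces to gradient descent with stepsize $\alpha$.

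**(i) We show that $s_k\ge\alpha$ for $1\le k<T$.** Take $f_1=f_2=\cos(x+\varphi)$. The angle $\vartheta_j=x_{i,j}+\varphi$ evolves by the map $\vartheta\mapsto\vartheta+\alpha\sin\vartheta$, which sends $[0,\pi]$ onto itself. We can therefore choose $\varphi\in[0,\pi]$ with $\vartheta_{k-1}=\pi/2$. The iterates are then nondecreasing, and $x_{i,k}-x_{i,k-1}=\alpha$.

Since $0\le\omega\mathcal C(x)\le x$ for $x\ge0$, induction gives $\hat x_{i,j}\le x_{i,j}$. The input at iteration $k$ is thus at least $\alpha/s_k$. By hypothesis it is at most $1$.

**(ii) The case $\alpha>2T^{-1/3}$.** Take $f_1=\frac12(x-\alpha/2)^2$ and $f_2=\frac12(x+\alpha/2)^2$. By (i) and induction, every input for $k<T$ has magnitude at most $1/2$, every message is zero, and
$$x_{1,k}=-x_{2,k}=\tfrac\alpha2\big(1-(1-\alpha)^k\big).$$
At least $T/3$ indices satisfy $T/2\le k<T$. For these, $\alpha k\ge1$, so $|x_{i,k}|\ge\alpha/4$. The average of $\mathcal M_k$ is therefore at least $\alpha^2/48\ge T^{-2/3}/12$.

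**(iii) The case $\alpha\le2T^{-1/3}$.** Take $f_1=f_2=\frac\lambda2x^2-\sqrt\lambda\,x$ with $\lambda=T^{-2/3}/4$. Then $f(0)-f^*=1/2$ and $\alpha\lambda T\le1/2$. For every $k<T$,
$$\mathcal M_k=\lambda(1-\alpha\lambda)^{2k}\ge\frac\lambda4=\frac1{16}T^{-2/3}.\qquad∎$$
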